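# Ky Fan's best approximation theorem for non-expansive maps beyond Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ky Fan's best approximation theorem holds for continuous maps on compact convex sets, and for non-expansive maps on bounded closed convex subsets of a Hilbert space. We study it on bounded closed convex subsets of other spaces. For a uniformly smooth space $E$, it holds for non-expansive maps in every finite $\ell_2$-sum of copies of $E$ if and only if the defect in the parallelogram law of $E$ is weakly sequentially continuous. Some spaces not isomorphic to a Hilbert space satisfy this condition. A uniformly convex space in which the theorem holds for all contractions has every type below 2 and every cotype above 2. For $1<p<\infty$, $p\ne2$, we find the largest admissible Lipschitz constant in $\ell_p$, and show that no positive constant is admissible in $L_p[0,1]$. Finally, we characterize the reflexive spaces in which the underlying minimax inequality holds for all maps with a sufficiently small Lipschitz constant.

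*2020 Mathematics Subject Classification.* Primary 47H09, 41A65; Secondary 46B20, 47J20, 49J35.

*Key words and phrases.* Best approximation, minimax inequality, variational inequality, non-expansive map, duality map, type and cotype.

## 1. Introduction

Our subject is the following theorem from [3].

[KY FAN'S BEST APPROXIMATION THEOREM]. *If $X$ is a non-empty compact convex subset of a normed space $E$ and $f\colon X\to E$ is continuous, then some $y\in X$ satisfies*
$$\|f(y)-y\|=\operatorname{dist}(f(y),X).$$

Such a $y$ will be called a *Fan point*. For a self-map it is a fixed point. The theorem is the case $\varphi(x,y)=\|f(y)-y\|-\|f(y)-x\|$ of Fan's minimax inequality [4]. We therefore also consider
$$\operatorname{gap}f=\inf_{y\in X}\sup_{x\in X}\bigl(\|f(y)-y\|-\|f(y)-x\|\bigr)\geqslant0 .$$
All spaces below are real Banach spaces. A *map in $E$* means a map $f\colon X\to E$ on a non-empty bounded closed convex set $X\subset E$. A *contraction* is a map with Lipschitz constant less than 1.

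Shih and Tan [16], Theorem 7, deduced from a minimax inequality that every non-expansive map in a Hilbert space has a Fan point; see also Singh and Watson [17] and Lin and Yen [11]. Lin [10] treated condensing maps in Hilbert spaces and on balls of Banach spaces, and Reich [15] treated maps with relatively compact range. For self-maps, the Hilbert space result extends to all uniformly convex and all uniformly smooth spaces. We ask how far it extends for other maps.

The shortest Hilbert space proof composes $f$ with the metric projection onto $X$. In dimension at least three, these projections are all non-expansive only in Hilbert spaces [14]. This does not decide the question, because Fan's theorem holds in every finite-dimensional space.

Theorem 1 gives one condition which covers both the finite-dimensional and the Hilbert case. For uniformly smooth spaces, the condition is also necessary if the conclusion is to survive finite $\ell_2$-sums. Theorems 2 and 3 concern a single uniformly convex space and give sharp Lipschitz constants. Theorem 4 determines, up to an absolute factor, the Lipschitz constant at which a positive gap first appears in an infinite-dimensional reflexive space. We do not characterize the individual spaces in which all non-expansive maps have Fan points, except within the class of Theorem 3.

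Our counterexamples all start from the maps without approximate fixed points of Lin and Sternfeld [9]. A converse in a similar spirit, for Stampacchia's theorem on bilinear forms, is due to Yannakakis [18].

## 2. Variational inequalities for non-expansive maps

Let $E^m$ be the $\ell_2$-sum of $m$ copies of $E$, and put
$$D(x,y)=\|x+y\|^2+\|x-y\|^2-2\|x\|^2-2\|y\|^2 .$$
If $E$ is uniformly smooth, its duality map $J$, the gradient of $\frac12\|\cdot\|^2$, is homogeneous and uniformly continuous on bounded sets. On $E^m$ it acts coordinatewise. The Fan points are then the solutions of the variational inequality
$$\langle J(y-f(y)),y-x\rangle\leqslant0\quad\text{for all }x\in X.$$

THEOREM 1. *There is an integer $m_0$ such that, for every uniformly smooth space $E$, the following are equivalent:*

(a) *For every $m$, every non-expansive map in $E^m$ has a Fan point.*

(b) *Every contraction in $E^{m_0}$ has gap zero.*

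(c) *The set $\{Ju+Jv-J(u+v)\colon\|u\|,\|v\|\leqslant1\}$ is relatively norm compact.*

(d) *$D$ is weakly sequentially continuous on $E\times E$.*

*The implication* (d)$\Rightarrow$(a) *holds in every reflexive space.*

We need three lemmas. Fix a free ultrafilter $\mathcal U$ on the positive integers. The first lemma is the usual Galerkin scheme.

LEMMA 1. *Let $f\colon X\to E$ be a Lipschitz map in a reflexive space. In proving that $f$ has a Fan point, or gap zero, we may assume that $X$ is separable. In that case, for each convex Lipschitz function $N$ on $E$ there are $y_n\in X$ with $y_n\rightharpoonup y\in X$ and $f(y_n)\rightharpoonup z$ such that*
$$\lim_{\mathcal U}N(f(y_n)-y_n)\leqslant\lim_{\mathcal U}N\bigl(f(y_n)-(1-t)y_n-tx\bigr)\qquad(x\in X,\ 0\leqslant t\leqslant1).\tag{1}$$

*Proof.* Take a non-empty countable subset of $X$ which is closed under rational convex combinations and contains, with each $y$, a point of $X$ nearest to $f(y)$. Its closure $X_0$ is convex, and $\operatorname{dist}(f(y),X_0)=\operatorname{dist}(f(y),X)$ for $y\in X_0$. So $X_0$ can replace $X$.

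Now take increasing polytopes $X_n$ with union dense in $X$. Fan's minimax inequality on $X_n$, applied to $N(f(y)-y)-N(f(y)-x)$, gives $y_n\in X_n$ with $N(f(y_n)-y_n)\leqslant N(f(y_n)-x)$ for all $x\in X_n$. Pass to a subsequence along which $y_n$ and $f(y_n)$ converge weakly. Then (1) holds for $x\in\bigcup X_n$, and by continuity for all $x\in X$. □

Let $W$ be the space of weakly null sequences in $E$ with the seminorm $|(x_n)|=\lim_{\mathcal U}\|x_n\|$, taken modulo its kernel. Write $u\perp h$ if $|u+th|\geqslant|u|$ for all real $t$. Let $\pi(E)$ be the least $\pi\geqslant1$ such that
$$|h|\leqslant\pi|h+u|\quad\text{whenever }u\perp h\text{ in }W.$$
Always $\pi(E)\leqslant2$. Following Kalton and Werner [7], we say that $E$ has *property* $(m_p)$ if $\|v+x_n\|^p-\|x_n\|^p\to\|v\|^p$ for every $v$ and every weakly null sequence $(x_n)$. Subspaces of $\ell_p$-sums of finite-dimensional spaces have this property. Throughout the paper, $1<p<\infty$.

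LEMMA 2. *Let $E$ be reflexive with property $(m_p)$, and let $W$ be strictly convex. If $k\pi(E)\leqslant1$, then every $k$-Lipschitz map in $E$ has a Fan point.*

*Proof.* Apply Lemma 1 with $N=\|\cdot\|$. Let $h,w\in W$ be the classes of $(y_n-y)$ and $(f(y_n)-z)$, and put $u=w-h$. By $(m_p)$, the Lipschitz condition and (1) give
$$\|z-f(y)\|^p+|w|^p\leqslant k^p|h|^p,\tag{2}$$
$$\|z-y\|^p+|u|^p\leqslant\|z-y-t(x-y)\|^p+|u+th|^p.\tag{3}$$
We claim that $z=f(y)$ and that $|u+th|^p=|u|^p+o(t)$ as $t\downarrow0$. If $u=0$, this follows from (2), since $k\leqslant1<p$.

Let $u\ne0$. By (3) with $x=y$, the right derivative $d$ of $t\mapsto|u+th|$ at 0 is non-negative. There is a norm-one functional $j$ with $j(u)=|u|$ and $j(h)=d$. Put $s=d/|u|$ and $h'=h-su$. Then $j(h')=0$, so $w-h'=(1+s)u\perp h'$. Hence
$$|h'|\leqslant\pi(E)|w|\leqslant|h|.$$
Now $h=(h'+sw)/(1+s)$, where $h'\ne w$ and both have norm at most $|h|$. Strict convexity forces $s=0$. Thus $d=0$ and $k|h|\leqslant|w|$, and (2) gives $z=f(y)$. The claim is proved.

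By (3), the convex function $t\mapsto\|f(y)-y-t(x-y)\|^p$ has a non-negative right derivative at 0. Therefore $\|f(y)-y\|\leqslant\|f(y)-x\|$ for every $x\in X$. □

Put
$$\Delta=\Bigl\{a\in\ell_1\colon a_n\geqslant0,\ \sum a_n\leqslant1\Bigr\},\qquad\Theta_\eta a=(\max(a_n-\eta,0))_n .$$
For $a\in\Delta$, the vector $\Theta_\eta a$ has fewer than $1/\eta$ non-zero coordinates. If $(y_n)$ is weakly null, the operator $Ya=\sum a_ny_n$ is weak\*-to-weak continuous on $\ell_1$. Hence $Y(\Delta)$ is weakly compact and convex.

LEMMA 3. *There are absolute constants $\sigma\in(0,1]$ and $L$, and a map $H\colon\Delta\to\Delta$, such that each $Ha$ has at most $L$ non-zero coordinates and*
$$\|Ha\|_1=1,\qquad\|Ha-Ha'\|_1\leqslant L\|a-a'\|_\infty,\qquad\max_n(Ha-a)_n\geqslant\sigma .$$

*Proof.* By Lin and Sternfeld [9], a convex subset of a normed space which is not totally bounded has a Lipschitz self-map whose displacement is bounded away from zero. For $\Delta\subset c_0$ this gives $H_0$ with $\|H_0a-a\|_\infty\geqslant2\gamma>0$. Then $H_1=\Theta_\gamma H_0$ is Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$, and $\|H_1a-a\|_\infty\geqslant\gamma$.

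With $\tilde a=(a_2,a_3,\dots)$, put $Ha=(1-\|H_1\tilde a\|_1,\,H_1\tilde a)$. Then $\|Ha-a\|_\infty\geqslant\gamma$ and $\sum_n(Ha-a)_n\geqslant0$. So the positive coordinates of $Ha-a$ have sum at least $\gamma$, and there are at most $1+1/\gamma$ of them. □

*Proof of Theorem 1.* (a)$\Rightarrow$(b) is trivial.

(c)$\Rightarrow$(d). The partial gradients of $D$ are
$$2\bigl(J(x+y)+J(x-y)-J(2x)\bigr)\quad\text{and}\quad2\bigl(J(x+y)+J(y-x)-J(2y)\bigr).$$
On bounded sets they range in a compact subset of $E^*$. A weakly null sequence tends to zero uniformly on such a set, so the mean value theorem gives (d).

(d)$\Rightarrow$(a). For a weakly null sequence $(x_n)$, put $\phi(v)=\lim_{\mathcal U}\|v+x_n\|^2-\|v\|^2\geqslant0$. From $D(v+x_n,y)\to D(v,y)$ we get $\phi(v+y)+\phi(v-y)=2\phi(v)$. Thus $(\phi(jv))_{j\in\mathbb Z}$ is a non-negative arithmetic progression, and so $\phi(v)=\phi(0)$. This applies to every subsequence of $(x_n)$, so $E$ has $(m_2)$.

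Continuity of $D$ at $(0,0)$ makes $W$ an inner product space. Hence $\pi(E)=1$, and Lemma 2 applies with $k=1$. It remains to note that (d) passes from $E$ to $E^m$.

(b)$\Rightarrow$(c). We assume that (c) fails and construct a contraction with positive gap.

*Step 1: splitting the displacement of $H$.* Fix an integer $K\geqslant4/\sigma$, and put $M=K(K+1)/2$ and $m_0=3M$. For $a\in\Delta$ let $r=Ha-a$, and let $r_1^*\geqslant r_2^*\geqslant\cdots$ be the decreasing rearrangement of $(|r_n|)$. Then $\|r\|_1\leqslant2$, $\sigma\leqslant r_1^*\leqslant1$ and $r_{K+1}^*\leqslant\sigma/2$. For $1\leqslant j\leqslant i\leqslant K$ define
$$g^{ij}(a)=(r_i^*-r_{i+1}^*)\,(\operatorname{sgn}r_n)\,e_n ,$$
where $n$ is the $j$-th smallest among the indices of the $i$ largest coordinates of $|r|$. If $r_i^*=r_{i+1}^*$, put $g^{ij}(a)=0$.

Suppose that $r$ changes by $d$ in the supremum norm. Then the weight $r_i^*-r_{i+1}^*$ changes by at most $2d$. If the old or the new weight exceeds $2d$, then $n$ and $\operatorname{sgn}r_n$ are unchanged. In every case $g^{ij}$ changes by at most $4d$ in $\ell_1$. So $g^{ij}$ is Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. Moreover,
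$$\sum_{i,j}\langle g^{ij}(a),r\rangle=\sum_{i\leqslant K}(r_i^*-r_{i+1}^*)(r_1^*+\dots+r_i^*)\geqslant r_1^*(r_1^*-r_{K+1}^*)\geqslant\sigma^2/2.\tag{4}$$

*Step 2: an almost biorthogonal system.* Let
$$T=\{(u^1,u^2,u^3)\in E^3\colon u^1+u^2+u^3=0\},\qquad F(u)=Ju^1+Ju^2+Ju^3 .$$
Then $F(tu)=tF(u)$ for all real $t$. Since (c) fails, there is a bounded sequence $u_n\in T$ such that $\phi_n=F(u_n)$ converges weakly to some $\phi$ and $\inf\|\phi_n-\phi\|>0$. Take unit vectors $z_n$ norming $\phi_n-\phi$. We may assume that $z_n\rightharpoonup z$. Then $y_n=z_n-z$ is weakly null and $\liminf\langle\phi_n,y_n\rangle>0$.

Put $\delta=\sigma^2/(8M)$. After rescaling $y_n$ and passing to a subsequence, we have
$$\langle\phi_n,y_n\rangle=1,\qquad|\langle\phi_n,y_l\rangle|\leqslant\delta\quad(l\ne n).\tag{5}$$
Indeed, choose each new index $n$ so that $\langle\phi,y_n\rangle$, $\langle\phi_l,y_n\rangle$ and $\langle\phi_n-\phi,y_l\rangle$ have modulus at most $\delta/2$ for all earlier indices $l$. We may also assume that $(y_n)$ is a basic sequence. Then $\|a\|_\infty$ is at most a constant times $\|Ya\|$.

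*Step 3: the map.* Let $X=\{(Ya,\dots,Ya)\colon a\in\Delta\}\subset E^{m_0}$. For the point $y\in X$ corresponding to $a$, put
$$A(y)=\Bigl(\sum_ng^{ij}(a)_n\,u_n\Bigr)_{i,j}\in T^M\subset E^{m_0},$$
and let $\bar y\in X$ correspond to $Ha$. The map $A$ is bounded and Lipschitz. Each $g^{ij}(a)$ has at most one non-zero coordinate, so (4) and (5) give
$$\langle JA(y),\bar y-y\rangle=\sum_{i,j}\sum_ng^{ij}(a)_n\langle\phi_n,Yr\rangle\geqslant\sigma^2/2-2M\delta=\sigma^2/4 .$$
For $\theta,\eta\in(0,1)$ define
$$f(y)=(1-\theta\eta)(y+\eta A(y)).$$
Then $(f(y)-y)/\eta=A(y)-\theta(y+\eta A(y))$. By uniform continuity of $J$ we can fix $\theta$ so that, for all $\eta$ and $y$,
$$\langle J(f(y)-y),\bar y-y\rangle\geqslant\eta\sigma^2/8.\tag{6}$$

For $y,y'\in X$ put $h=y-y'$ and $d=A(y)-A(y')$. The coordinates of $h$ are all equal and those of $d$ sum to zero, so $\langle Jh,d\rangle=0$. Since $A$ is Lipschitz and $J$ is homogeneous,
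$$\|h+\eta d\|^2-\|h\|^2=2\int_0^\eta\langle J(h+sd)-Jh,d\rangle\,ds=o(\eta)\|h\|^2$$
uniformly in $y,y'$. Hence we can fix $\eta$ so small that $f$ is a contraction.

Finally, by (6) and uniform continuity of $J$, there is $t\in(0,1]$, independent of $y$, such that
$$\|f(y)-y-t(\bar y-y)\|^2\leqslant\|f(y)-y\|^2-t\eta\sigma^2/8 .$$
As $f(y)-y$ is bounded, $\operatorname{gap}f>0$. □

Condition (d) holds trivially in finite-dimensional spaces and in Hilbert spaces. For a further example take
$$E=\Bigl(\bigoplus_n\ell_{p_n}^{d_n}\Bigr)_{\ell_2},\qquad p_n\downarrow2,\quad d_n^{1/2-1/p_n}\to\infty .$$
This space has $(m_2)$. By Clarkson's inequalities, its tails satisfy the parallelogram law up to factors tending to 1. So (d) holds, and *every non-expansive map in $E$ has a Fan point, although $E$ is not isomorphic to a Hilbert space*.

In contrast, a reflexive Banach function lattice on $[0,1]$ satisfies (d) only if it is a Hilbert space. Multiplying $x$ and $y$ by the Rademacher functions produces weakly null sequences and leaves $D(x,y)$ unchanged.

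*Remark 1.* The powers of $E$ cannot be omitted from Theorem 1. The space $E=\mathbb R\oplus_p\ell_2$, $p\ne2$, is uniformly smooth and fails $(m_2)$. Yet all non-expansive maps in $E$ have Fan points.

To see this, note that $W$ is an inner product space and that, for $v=(v_0,v')$ and $w=(w_n)\in W$,
$$\lim_{\mathcal U}\|v+w_n\|^p=|v_0|^p+(\|v'\|^2+|w|^2)^{p/2}.$$
Use this formula in the proof of Lemma 2. The analogue of (3) with $x=y$ gives $\langle u,h\rangle\geqslant0$, so $|w|^2\geqslant|h|^2+|u|^2$. The analogue of (2) then gives $u=0$ and $z=f(y)$. The term $th$ contributes only $o(t)$ to (3), and the proof ends as before.

*Remark 2.* Lemma 2 and assertion (a) extend to an unbounded closed convex set $X$ under the following condition: there is $x_0\in X$ such that no $y$ outside a bounded set is a nearest point to $f(y)$ in the segment $[x_0,y]$. It suffices to put $x_0$ in every polytope in Lemma 1, which makes $(y_n)$ bounded. In a Hilbert space the condition reads $\langle y-f(y),y-x_0\rangle>0$. This is the condition of [16], Theorem 7, with its printed sign reversed. The map $y\mapsto y+1$ on $[0,\infty)$ shows that the reversal is needed.

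## 3. Sharp Lipschitz constants

We now work in a single space. Put
$$\Lambda_p=\sup\{\|\zeta-\mathbb E\zeta\|_p\colon\zeta\in L_p[0,1],\ \|\zeta\|_p\leqslant1\}.$$
If $p\neq2$, then $\Lambda_p>1$. Indeed, if $\xi$ takes the values 2 and $-1$ and has mean zero, then $t\mapsto\mathbb E|\xi+t|^p$ has a non-zero derivative at 0. Franchetti [5] showed that, with $1/p+1/q=1$,
$$\Lambda_p=\max_{0\leqslant\alpha\leqslant1}\bigl(\alpha^{p-1}+(1-\alpha)^{p-1}\bigr)^{1/p}\bigl(\alpha^{q-1}+(1-\alpha)^{q-1}\bigr)^{1/q}.$$
We say that $E$ *contains $\ell_p^n$ uniformly* if there are linear maps $R_n\colon\ell_p^n\to E$ with $\|z\|_p\leqslant\|R_nz\|\leqslant2\|z\|_p$.

THEOREM 2. *Let $E$ be uniformly convex. If $E$ contains $\ell_p^n$ uniformly, where $p\ne2$, then for every $k>1/\Lambda_p$ there is a $k$-Lipschitz map in $E$ with positive gap. Consequently, if every contraction in $E$ has gap zero, then $E$ has every type below 2 and every cotype above 2.*

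We use two lemmas. The first is a version, for sets of bounded size, of a standard partial unconditionality argument; compare Odell [13].

LEMMA 4. *Let $(x_n)$ and $(y_n)$ be weakly null in a reflexive space $E$. Let $v\in E$, $K\geqslant1$ and $\delta>0$. After passing to a common subsequence,*
$$\Bigl\|\tau v+\sum_{n\in I}(b_nx_n+c_ny_n)\Bigr\|\leqslant\Bigl\|\tau v+\sum_n(b_nx_n+c_ny_n)\Bigr\|+\delta\max(|\tau|,\|b\|_\infty,\|c\|_\infty)$$
*for all $\tau\in\mathbb R$, all $b,c\in\ell_1$ and all sets $I$ of at most $K$ indices.*

*Proof.* By homogeneity, assume that all coefficients lie in $[-1,1]$. Choose a finite grid in $[-1,1]$ so fine that rounding to it changes the vector on the left by at most $\delta/4$. A *pattern* is a tuple $(\tau,\beta_1,\gamma_1,\dots,\beta_m,\gamma_m)$ of grid points with $m\leqslant K$.

For each pattern and each $I=\{l_1<\dots<l_m\}$, choose $\psi_I$ in the dual unit ball norming $\tau v+\sum(\beta_ix_{l_i}+\gamma_iy_{l_i})$. By successive diagonal arguments, we may define $\psi_I$ for $|I|=m-1,\dots,0$ as the weak limit of $\psi_{I\cup\{n\}}$.

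Write $[\psi]_j=|\psi(x_j)|+|\psi(y_j)|$. Choose $n_1<n_2<\cdots$ so that
$$[\psi_I]_{n_i}\leqslant\delta4^{-i},\qquad[\psi_{I\cup\{n_i\}}-\psi_I]_{n_l}\leqslant\delta4^{-i}\quad(l<i)$$
for every pattern and every $I\subset\{n_1,\dots,n_{i-1}\}$, whenever these functionals are defined.

Let $I$ be contained in this subsequence, and let $n_i\notin I$. Telescoping from $I\cap[1,n_i)$ gives $[\psi_I]_{n_i}\leqslant\frac43\delta4^{-i}$. These bounds sum to less than $\delta/2$. To finish, apply the functional $\psi_I$ of the rounded pattern to the vector on the right. □

LEMMA 5. *Let $E$ be uniformly convex and $0<k_0<k$. Suppose that for every $K$ and $\delta>0$ there are weakly null sequences $(x_n)$ and $(y_n)$, with $1\leqslant\|y_n\|\leqslant2$, such that $Sb=\sum b_nx_n$ and $Yb=\sum b_ny_n$ satisfy*
$$\|Sb\|\leqslant k_0\|Yb\|,\qquad\|Sb-Yc\|\geqslant\|Sb-Yb\|-\delta\tag{7}$$
*whenever $b,c$ have entries in $[-1,1]$ and are supported in a common set of $K$ indices. Then some $k$-Lipschitz map in $E$ has positive gap.*

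*Proof.* Choose $\varepsilon\in(0,1)$ with $k_0(1+4L\varepsilon)<k$. Put $\eta=\varepsilon\sigma/2$ and take $K\geqslant L+2/\eta$. By uniform convexity there is $\gamma>0$ such that
$$\|(P+Q)/2\|\leqslant\max(\|P\|,\|Q\|)-\gamma\tag{8}$$
whenever $\|P\|,\|Q\|\leqslant2k_0+2$ and $\|P-Q\|\geqslant\eta/2$. Choose $0<\delta\leqslant\min(1/2,\gamma/4)$ with $k_0(1+2\delta+4L\varepsilon)\leqslant k$.

Take the corresponding sequences and apply Lemma 4 with $v=0$. For $h\in\ell_1$ and $|I|\leqslant K$ we get
$$\|h\|_\infty\leqslant2\|Yh\|,\qquad\|Y(1_Ih)\|\leqslant(1+2\delta)\|Yh\| .$$
Define $G=(1-\varepsilon)\Theta_\eta+\varepsilon H\colon\Delta\to\Delta$, and put $f(Ya)=SGa$ on $X=Y(\Delta)$.

If $h=a-a'$, then $\Theta_\eta a-\Theta_\eta a'$ is a convex combination of vectors $1_Ih$ with $|I|\leqslant K$. Also $\|x_n\|\leqslant2k_0$. Therefore
$$\|SGa-SGa'\|\leqslant k_0(1+2\delta)\|Yh\|+2k_0\varepsilon L\|h\|_\infty\leqslant k\|Yh\| .$$

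Fix $a\in\Delta$, and put $b=Ga$, $P=Sb-Ya$ and $Q=Sb-Yb$. Some coordinate of $b-a$ is at least $\varepsilon\sigma-\eta=\eta$, so $\|P-Q\|\geqslant\eta/2$. Lemma 4 with $I=\operatorname{supp}b$, followed by (7), gives
$$\|(P+Q)/2\|=\bigl\|Sb-Y\tfrac{a+b}2\bigr\|\geqslant\|Q\|-2\delta .$$
By (8), $\|P\|\geqslant\|Q\|+\gamma/2$. Since $Yb\in X$, we conclude that $\operatorname{gap}f\geqslant\gamma/2$. □

We also use Krivine's theorem [8] in its finite form [1]:

*Given $p$, $B$, $m$ and $\theta>0$, there is $n$ with the following property. For every norm $\nu$ on $\mathbb R^n$ with $B^{-1}\|z\|_p\leqslant\nu(z)\leqslant B\|z\|_p$, there are $\lambda>0$ and $m$ disjointly supported unit vectors of $\ell_p^n$ on whose span $\lambda\|z\|_p\leqslant\nu(z)\leqslant(1+\theta)\lambda\|z\|_p$.*

The usual statement normalizes the vectors in $\nu$. The form above follows by keeping vectors whose $\ell_p$-norms nearly agree. By iteration, it applies to finitely many norms simultaneously.

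*Proof of Theorem 2.* We may assume that $1/\Lambda_p<k_1<k_0<k\leqslant1$. Choose a simple random variable $\xi$ and a real $t$ with $\mathbb E\xi=0$, $\|\xi\|_p=1$ and $\|\xi+t\|_p<k_1$. Fix $K$ and $\delta$. We shall verify the hypothesis of Lemma 5.

We may assume that $E$, and hence $E^*$, is separable. A subspace of codimension at most $n$ in $\ell_p^{n(n+1)}$ contains $n$ disjointly supported unit vectors. So we can choose $R_n$ with range annihilated by the first $n$ terms of a dense sequence in $E^*$. Then $R_nz\rightharpoonup0$ for each finitely supported $z$.

By the Ramsey argument of Brunel and Sucheston [2], after passing to a subsequence the limit
$$\|(z_1,\dots,z_K)\|_*=\lim_{\substack{n_1<\dots<n_K\\ n_1\to\infty}}\Bigl\|\sum_iR_{n_i}z_i\Bigr\|$$
exists for all finitely supported $z_i$. The convergence is uniform on bounded subsets of finite-dimensional spaces. By weak lower semicontinuity, replacing a final segment of the $z_i$ by zeros does not increase this limit. Hence
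$$\tfrac12\max_i\|z_i\|_p\leqslant\|(z_1,\dots,z_K)\|_*\leqslant2\sum_i\|z_i\|_p.\tag{9}$$

Write $b\otimes z=(b_1z,\dots,b_Kz)$. Let $\theta>0$ be small, and let $\mathcal B$ be a finite $\theta$-net in the unit sphere of $\ell_\infty^K$. For any $m$, Krivine's theorem gives disjointly supported unit vectors $v_1,\dots,v_m$ and numbers $\lambda_b>0$ such that, on the span of the $v_j$,
$$\lambda_b\|z\|_p\leqslant\|b\otimes z\|_*\leqslant(1+\theta)\lambda_b\|z\|_p\qquad(b\in\mathcal B).\tag{10}$$
Put $u=m^{-1/p}\sum v_j$. For $b\in\mathcal B$ choose a norm-one functional $\Psi_b$ norming $b\otimes u$. Write $\Psi_b(z_1,\dots,z_K)=\sum_i\psi_{b,i}(z_i)$. By (9), $\|\psi_{b,i}\|\leqslant2$.

Let $w=m^{-1/p}\sum\xi_jv_j$, where the $\xi_j$ are independent copies of $\xi$. As $m\to\infty$, we have $\|w\|_p\to1$ and $\|w+tu\|_p\to\|\xi+t\|_p$ in probability. By Hölder's inequality,
$$\mathbb E\,\psi_{b,i}(w)^2\leqslant4\,\mathbb E\xi^2\,\max(m^{-2/p},m^{-1}).$$
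The number of functionals $\psi_{b,i}$ does not depend on $m$. So for large $m$ there is a value of $w$ for which $y=w/\|w\|_p$ and $x=(w+tu)/\|w\|_p$ satisfy
$$\|x\|_p<k_1,\qquad|\psi_{b,i}(y)|\leqslant\theta\quad\text{for all }b,i .$$
Note that $x-y=\tau u$ with $|\tau|\leqslant2$.

By (10), $\|b\otimes x\|_*\leqslant(1+\theta)k_1\|b\otimes y\|_*$ for $b\in\mathcal B$. Changing $b$ by at most $\theta$ changes each of these norms by at most $2K\theta$, and $\|b\otimes y\|_*\geqslant1/2$. Thus, if $\theta$ was chosen small enough,
$$\|b\otimes x\|_*<k_0\|b\otimes y\|_*\qquad(\|b\|_\infty=1).$$

Next let $b,c\in[-1,1]^K$ with $b\neq0$, and take $b'\in\mathcal B$ within $\theta$ of $b/\|b\|_\infty$. Apply $\Psi_{b'}$, or $-\Psi_{b'}$ if $\tau<0$, to
$$b\otimes x-c\otimes y=\tau\,b\otimes u+(b-c)\otimes y .$$
This gives
$$\|b\otimes x-c\otimes y\|_*\geqslant\|b\otimes(x-y)\|_*-10K\theta ,$$
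which is also true for $b=0$. If $10K\theta<\delta$, then $x_n=R_nx$ and $y_n=R_ny$ satisfy (7) once finitely many terms are discarded. Lemma 5 proves the first assertion.

By the Maurey–Pisier theorem [12], an infinite-dimensional $E$ contains $\ell_p^n$ uniformly when $p$ is the supremum of its types or the infimum of its cotypes. Both numbers lie in $(1,\infty)$ by uniform convexity. This gives the second assertion. □

The constant in Theorem 2 cannot be improved, as the next result shows.

THEOREM 3. *Let $E$ be an infinite-dimensional uniformly convex space with property $(m_p)$.*

(a) *If $k\leqslant1/\pi(E)$, every $k$-Lipschitz map in $E$ has a Fan point. If $k>1/\pi(E)$, some $k$-Lipschitz map in $E$ has positive gap.*

(b) *Every non-expansive map in $E$ has a Fan point if and only if $D$ is weakly sequentially continuous.*

(c) $\pi(\ell_p)=\Lambda_p$.

*Proof.* (a) Since $W$ is uniformly convex, the first statement is Lemma 2. Let $1/\pi(E)<k_0<k$. Choose $u\perp h$ in $W$ with $|h|=1$ and $|h+u|<k_0$. Represent $w=h+u$ by $(x_n)$ and $h$ by $(y_n)$. After passing to a subsequence and normalizing, we have $\|y_n\|=1$ and $\|sx_n+ty_n\|\to|sw+th|$ for all $s,t$.

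Given $K$, pass to a further subsequence as in [2], so that
$$\Bigl\|\sum_{i\leqslant K}(b_ix_{n_i}-c_iy_{n_i})\Bigr\|^p$$
converges as $n_1<\dots<n_K$ tend to infinity, uniformly for bounded coefficients. By $(m_p)$, the limit is $\sum|b_iw-c_ih|^p$. Since $|w|<k_0|h|$ and $|b_iw-c_ih|\geqslant|b_iu|$, a tail of the sequences satisfies (7). Lemma 5 applies.

(b) Sufficiency is contained in Theorem 1. Conversely, (a) gives $\pi(E)=1$, so $u\perp h$ implies $h\perp u$. By $(m_p)$, $W$ contains $\ell_p^3$ isometrically. A normed space of dimension at least three in which this orthogonality is symmetric is an inner product space [6]. Hence $p=2$ and $W$ satisfies the parallelogram law. Together with $(m_2)$, this gives $D(x+x_n,y+y_n)\to D(x,y)$ for all weakly null $(x_n)$ and $(y_n)$.

(c) The case $p=2$ is clear. Otherwise, Theorem 2 and (a) give $\pi(\ell_p)\geqslant\Lambda_p$. For the reverse inequality, note that $W$ lies in an ultrapower of $\ell_p$, which is a space $L_p(\mu)$. If $0\neq u\perp h$, then $h/u$ has mean zero for the probability measure proportional to $|u|^p\,d\mu$. The definition of $\Lambda_p$, applied to $1+h/u$, gives
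$$\int_{u\ne0}|h|^p\,d\mu\leqslant\Lambda_p^p\int_{u\ne0}|h+u|^p\,d\mu .$$
On the remaining set $h=h+u$. Thus $\pi(\ell_p)\leqslant\Lambda_p$. □

In $\ell_3$, for instance, all $k$-Lipschitz maps have Fan points exactly when
$$k\leqslant3(17+7\sqrt7)^{-1/3}=0.912\ldots$$
Part (b) also shows that the Hilbert space theorem is unstable under small changes of norm. It fails, even for contractions, in $\ell_2(\ell_r^2)$ for every $r\neq2$ with $1<r<\infty$.

## 4. Minimax inequalities in reflexive spaces

It remains to decide when some positive Lipschitz constant is admissible. Let $E$ be infinite-dimensional and reflexive. Define $\rho(E)$ as the supremum of $|y|/|x|$ over all $x=(x_n)$ and $y=(y_n)$ in $W$ such that
$$\lim_{\mathcal U}\|v+y_n\|<\lim_{\mathcal U}\|v+x_n\|\quad\text{for some }v\in E.$$
The left side is at least $\|v\|$, so necessarily $x\ne0$. Taking $v=0$ shows that $1\leqslant\rho(E)\leqslant\infty$. Recall that a norm is *Kadec–Klee* if $v_n\rightharpoonup v$ and $\|v_n\|\to\|v\|$ imply $v_n\to v$.

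THEOREM 4. *There is an absolute constant $C$ such that the following hold for every infinite-dimensional reflexive space $E$ and every $k>0$.*

(a) *If $k\rho(E)<1/4$, every $k$-Lipschitz map in $E$ has gap zero. If in addition the norm is Kadec–Klee, every such map has a Fan point.*

(b) *If $k\rho(E)>C$, some $k$-Lipschitz map in $E$ has positive gap.*

*Thus all maps in $E$ with sufficiently small Lipschitz constant have gap zero if and only if $\rho(E)<\infty$.*

*Proof.* (a) Assume that $X$ is separable, and let $(d_j)_{j\geqslant1}$ be dense in the closed convex hull of $f(X)-X$. Apply Lemma 1 to
$$N(v)=\|v\|+\varepsilon\sum_j2^{-j}\|v-d_j\|,$$
with $\varepsilon>0$ in general and $\varepsilon=0$ in the Kadec–Klee case. Put $v=z-y$, $h_n=y_n-y$, $w_n=f(y_n)-z$ and $u_n=w_n-h_n$. Taking $t=1$ and $x=y$ in (1) gives
$$\lim_{\mathcal U}N(v+u_n)\leqslant\lim_{\mathcal U}N(v+w_n).\tag{11}$$
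Since $\|z-f(y)\|\leqslant k|h|$, we have $|w|\leqslant2k|h|$.

Suppose that $h\ne0$. Then $|u|>|h|/2>\rho(E)|w|$, and therefore
$$\lim_{\mathcal U}\|v'+u_n\|\geqslant\lim_{\mathcal U}\|v'+w_n\|\quad\text{for all }v'\in E.$$
The inequality is strict if $\|v'\|<(|u|-|w|)/2$, and this holds for some $v'=v-d_j$. For $\varepsilon>0$ we have contradicted (11).

In the Kadec–Klee case, the convex function $\phi(t)=\lim_{\mathcal U}\|v+tu_n\|$ satisfies $\phi(1)>\phi(0)$. Choose $0<t<1$ with $t|u|>\rho(E)|w|$. Then $\phi(1)>\phi(t)\geqslant\lim_{\mathcal U}\|v+w_n\|$, again contradicting (11).

Hence $h=0$, and (1) gives $N(f(y)-y)\leqslant N(f(y)-x)$ for all $x\in X$. So $\operatorname{gap}f\leqslant\varepsilon\operatorname{diam}X$, and $y$ is a Fan point when $\varepsilon=0$.

(b) Put $C=4L/\sigma$. Take $v,x,y$ as in the definition of $\rho(E)$, with $\alpha=|x|$ and $\beta=|y|$ satisfying $C\alpha<k\beta$. Passing to a subsequence, we may assume that, for some $\gamma>0$,
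$$\|x_n\|\leqslant2\alpha,\qquad\|y_n\|\geqslant\tfrac34\beta,\qquad\sup_n\|v+y_n\|+2\gamma\leqslant\inf_n\|v+x_n\| .$$
In particular $\|v+x_n\|\geqslant\|v\|$. Apply Lemma 4 with $K=1$ and $\delta=\sigma\min(\gamma,\beta/4)$, and define
$$Za=\sum_na_n(\sigma^{-1}x_{2n}-y_{2n+1}),\qquad f(Za)=v+\sigma^{-1}\sum_n(Ha)_nx_{2n}.$$
Lemma 4 gives $\|Zh\|\geqslant\frac12\beta\|h\|_\infty$. So $f$ is well defined on $X=Z(\Delta)$, with Lipschitz constant at most $C\alpha/\beta<k$.

For $a\in\Delta$, choose $n$ with $t=(Ha-a)_n/\sigma\geqslant1$. By Lemma 4 and convexity,
$$\|f(Za)-Za\|\geqslant\|v+tx_{2n}\|-\gamma\geqslant\|v+x_{2n}\|-\gamma .$$
On the other hand,
$$\|f(Za)-ZHa\|=\Bigl\|\sum_l(Ha)_l(v+y_{2l+1})\Bigr\|\leqslant\sup_l\|v+y_l\| .$$
Thus $\operatorname{gap}f\geqslant\gamma$. □

As a consequence, $L_p$ behaves quite differently from $\ell_p$.

THEOREM 5. *Let $1<p<\infty$, $p\ne2$, and let $E$ be $L_p[0,1]$ or the Schatten class $S_p$. For every $k>0$ there is a $k$-Lipschitz map in $E$ with positive gap.*

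*Proof.* Both spaces contain $\ell_2\oplus_p\ell_2$ isometrically. In $L_p$, use independent Gaussian variables on each half of the interval. In $S_p$, use two rows supported in disjoint sets of columns. For $v=(e_1,0)$, $n>1$ and $s,t>0$,
$$\|v+(se_n,0)\|^p=(1+s^2)^{p/2},\qquad\|v+(0,te_n)\|^p=1+t^p .$$
Choose $t=t(s)$ so that these quantities agree. As $s\to0$, the ratio $t/s$ tends to $\infty$ if $p>2$ and to 0 if $p<2$. Halving the longer of the two perturbations makes the corresponding norm strictly smaller. Hence $\rho(E)=\infty$, and Theorem 4(b) applies. □
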